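# Decidability Dichotomies for Parametric Pipelines with Passive Connectors, and for Rings with Strongly Connected Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pipelines and rings of an unknown number of finite-state processes, in which two neighbours communicate through one copy of a fixed *connector*, such as the fork between two dining philosophers. The connector is a finite automaton that moves only together with one of its neighbours, and each of its ports labels one transition. The processes are arbitrary.

For pipelines we classify all such connectors by a polynomial-time test on their transition graph. Either every safe pipeline has an inductive invariant in the weak monadic logic of one successor (WS1S), and all WS1S safety properties are decidable, or deadlock freedom is undecidable. For rings with a leader we classify the strongly connected connectors: verification is decidable exactly when at most one state is touched by both neighbours. We also show that the ring criterion fails without strong connectivity.

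## 1 Introduction

Parametric verification aims at proving that no member of an infinite family of systems, obtained by replicating finite-state components, reaches an error such as a deadlock. The task is undecidable [2], already for rings [22] and chains [6]. Known decidable cases on such architectures mostly constrain the processes, which pass a single token without data [15], follow a resource allocation discipline [14], or only move pebbles [6]. Other results bound the depth of the architecture or restrict its runs [13]. The monograph [4] surveys the area.

Outside the decidable cases, one searches for an inductive invariant. Bozga, Iosif and Sifakis [7] derive WS1S invariants from the traps of a family of Petri nets, and later work derives stronger ones [5, 12, 16]. Like regular model checking, these methods can succeed only if a WS1S invariant exists, and nothing guarantees that it does.

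An experiment in [7] suggests where to look for a guarantee. Traps fail to prove deadlock freedom of the alternating dining philosophers, but succeed once each fork records who holds it. Only the component *between* the processes has changed. We ask what this component determines on its own: if the connector is fixed and the processes are arbitrary, when is verification decidable, and when does a WS1S invariant always exist?

**Our Contribution.** We consider one connector per link. It is *passive*, meaning that each of its moves is made with exactly one neighbour. As in [7], each port labels one transition.

Call the strongly connected components of the connector its *phases*. A state is *shared* if both neighbours have transitions that touch it and stay inside its phase. A neighbour *signals* in a phase if it can, alone, move the connector between two different shared states of that phase. The connector is *wild* if one of its executions visits a phase where the left neighbour signals and a phase, possibly the same, where the right neighbour signals. Otherwise it is *tame*.

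- **Pipelines (Theorem 1).** Over a tame connector, every safe system has a WS1S inductive invariant, and safety is decidable. Over a wild connector, deadlock freedom is undecidable. So WS1S invariants are complete for every connector that admits any decision procedure.
- **Rings with a leader (Theorem 2).** Over a strongly connected connector, verification is decidable if and only if nobody signals. In particular, one bit per link, written by one neighbour and read by the other, already gives undecidability.
- **Limits (§5).** Without strong connectivity, rings can be undecidable although nobody signals, and we do not classify that case. If a port may label several transitions, no algorithm can tell for which connectors reachability of final process states in pipelines is decidable.

The closest classification we know is that of Chambart and Schnoebelen [10], for fixed networks with unbounded perfect and lossy channels. Here the links are finite and the network is unbounded. Our positive proof treats the history of a link as the content of a channel. It borrows two ideas from channel systems: Higman's lemma gives regularity without effectiveness [1, 8], and enumerating regular invariants restores decidability [20]. The resulting languages of histories are network invariants in the sense of [24].

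Among the lower bounds, the device of making errors irreversible and testing for them at the end is familiar from lossy counter machines [19]. Communication by pulses without content is studied in [9]. For ordinary locks, results close to our Proposition 4 appear in [14, 17].

**Running Example.** The *plain fork* of [7] has states *free* and *busy*, and both neighbours can take it and release it. Both states are shared and both neighbours signal, so it is wild. Indeed, if one philosopher only takes the fork and the other only releases it, they make the same number of moves, up to one. The fork then transmits an unbounded integer.

The *owned fork* has states *free*, *held by the left* and *held by the right*, and only the holder can release it. Its only shared state is *free*. Hence safety is decidable for all philosophers using it, on pipelines and on rings.

## 2 Parametric Systems with Connectors

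A *connector* is a tuple $C=\langle Q,q_0,A,B\rangle$, where $Q$ is a finite set of states, $q_0$ is the initial state, and $A$ and $B$ are disjoint finite sets of *left* and *right ports*. Each port $e$ has a source ${}^\bullet e\in Q$ and a target $e^\bullet\in Q$. Left ports are fired by the process on the left of the connector, and right ports by the process on its right. A transition available to either neighbour is represented by two ports.

A *walk* is a sequence of ports in which each target is the next source. We write $w_A$ and $w_B$ for the projections of a walk $w$ on $A$ and $B$. We assume that all states are reachable from $q_0$.

A *process type* is a tuple $P=\langle S,s_0,s_1,\Delta\rangle$, with $S$ finite and
$$\Delta\subseteq S\times(B\cup\{\varepsilon\})\times(A\cup\{\varepsilon\})\times S.$$
A move $(s,b,a,s')$ simultaneously fires $b$ on the connector to the left of the process and $a$ on the connector to its right. Process $0$, the *leader*, starts in $s_0$, and all other processes start in $s_1$.

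### 2.1 Execution Semantics

For $n\ge2$, the *pipeline* of size $n$ is $P_0C_0P_1\cdots C_{n-2}P_{n-1}$. The *ring* has one more connector, between $P_{n-1}$ and $P_0$. A move is enabled if each connector it fires exists and is in the source state of the corresponding port. A configuration is the word formed by the states of the components. A set of configurations is definable in WS1S exactly when it is regular, and the translations are effective.

For a fixed connector and architecture we consider three problems.

- *Safety:* given $P$ and a regular set of errors, is every error unreachable, for every $n$?
- *Deadlock freedom:* the special case in which the errors are the configurations with no enabled move.
- *Completion:* given $P$ and a final state without outgoing moves, is there an $n$ for which all processes can reach that state in one run?

Adding a loop $(s,\varepsilon,\varepsilon,s)$ to every non-final state turns completion into the existence of a deadlock. It therefore suffices to prove lower bounds for completion.

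An *inductive invariant* for a safety instance is a set of configurations that contains the initial ones, is closed under moves, and contains no error.

A *chain* is an alternating sequence of processes and connectors. Ports whose partner lies outside the chain are blocked, unless we declare them *free*, in which case they fire without a partner.

**Lemma 1.** *Choose a run for each process of a chain and a walk for each connector, using no blocked port. They are the projections of one run of the chain if and only if any two adjacent components fire the same sequence of common ports.*

*Proof.* Necessity is clear. For sufficiency, add the components from left to right. The run built so far and the sequence chosen for the next component contain their common events in the same order. Identify these events and interleave the others arbitrarily between them. ∎

### 2.2 Phases and Signals

**Definition 1.** A *phase* is a strongly connected component of $C$. A port is *internal* if its source and target lie in one phase, and is a *bridge* otherwise. A state is *shared* if it is incident with an internal left port and an internal right port.

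The left side *signals* in a phase if a walk of internal left ports leads from a shared state of the phase to a different shared state. The definition for the right side is symmetric. The connector is *wild* if some walk visits a phase in which the left side signals and a phase in which the right side signals. Otherwise it is *tame*.

Tameness can be checked in polynomial time by graph searches.

## 3 Classifying Pipelines

### 3.1 Invariants for Tame Connectors

By Lemma 1, a connector influences reachability in a pipeline only through the rational relations
$$T_q=\{(w_A,w_B)\mid w\text{ is a walk from }q_0\text{ to }q\}.$$
A tame connector turns any behaviour on one side, however complicated, into a regular behaviour on the other.

**Lemma 2.** *If $C$ is tame, then $T_q(U)$ is regular for every $q\in Q$ and every $U\subseteq A^*$.*

*Proof.* The phases form an acyclic graph, so only finitely many sequences of bridges occur in walks. Fix one such sequence $e_1,\dots,e_k$, and let $T\subseteq T_q$ be the part coming from walks with these bridges. It suffices to show that $T(U)$ is regular. These walks have the form $w_0e_1w_1\cdots e_kw_k$, where $w_j$ stays in a fixed phase $\Phi_j$. By tameness, one of the two sides signals in none of $\Phi_0,\dots,\Phi_k$.

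Suppose first that this is the right side. Two consecutive left ports $a,a'$ of $w_j$ are separated by a walk of internal right ports from $a^\bullet$ to ${}^\bullet a'$. If that walk is nonempty, both its ends are shared, hence equal. Thus each $(w_j)_A$ is itself a walk.

Let $W$ be the regular set of words $u_0(e_1)_Au_1\cdots(e_k)_Au_k$, where $u_j$ is a possibly empty walk of internal left ports of $\Phi_j$. This factorization is unique. For $u,u'\in W$, write $u\preceq u'$ if, for each $j$, either $u_j=u'_j$, or
$$u_j=a_1a_2\cdots a_m,\qquad u'_j=a_1g_1a_2\cdots g_{m-1}a_m$$
for some $m\ge2$, ports $a_i$ and words $g_i$. The subword order over a finite alphabet is a well-quasi-order [18], and finite products of well-quasi-orders are well-quasi-orders. Hence so is $\preceq$. The upward closure of one word is regular, so every upward closed subset of $W$ is regular.

Since $u_j$ and $u'_j$ are both walks, each $g_i$ is a closed walk at $a_i^\bullet$. It can be inserted immediately after $a_i$ in any walk with left projection $u$. Therefore $(u,v)\in T$ and $u\preceq u'$ imply $(u',v)\in T$. It follows that
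$$T^{-1}(V)\text{ is regular for every }V\subseteq B^*. \tag{1}$$
Now put $\overline U=A^*\setminus T^{-1}(B^*\setminus T(U))$. This set is regular by (1), contains $U$, and satisfies $T(\overline U)\subseteq T(U)$. So $T(U)=T(\overline U)$ is the image of a regular set under a rational relation, and is regular.

If instead the left side signals in none of the phases, the mirror image of (1) states directly that $T(U)$ is regular. ∎

**Proposition 1.** *If $C$ is tame, every positive instance of safety for pipelines has a regular inductive invariant.*

*Proof.* Let $\mathcal D$ be a complete deterministic automaton for the errors. An *open prefix* is a chain $P_0C_0\cdots P_mC_m$, with $m\ge0$, in which the right ports of $C_m$ are free. For a state $d$ of $\mathcal D$, let $V_d\subseteq B^*$ contain the words fired on these ports in runs of open prefixes, from the initial configuration to a configuration that leads $\mathcal D$ to $d$.

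By Lemma 1, $V_d$ has the form $\bigcup_qT_q(U_{d,q})$, where $U_{d,q}$ collects the words that the last process can fire on its right in the relevant runs of $P_0\cdots P_m$. By Lemma 2, $V_d$ is regular. Choose a morphism $h:B^*\to M$ to a finite monoid that recognizes all the sets $V_d$.

Consider a non-leader process together with the connector on its right, with the ports at both ends free. Call $(\mu,s,q,\mu')$ a *tile* if this chain has a run from its initial configuration to $sq$ whose words of free ports, at the left and right ends, have images $\mu$ and $\mu'$. Such a run is a *witness*. Define similarly tiles $(s,q,\mu')$ for the leader, whose left end is blocked, and tiles $(\mu,s)$ for a last process, whose right end is blocked.

Let $I$ contain the configurations whose connectors can be labelled by $\mu_0,\dots,\mu_{n-2}\in M$ so that each position forms a tile. There are finitely many tiles, so $I$ is regular. Labelling by the identity shows that $I$ contains the initial configurations.

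Suppose $P_i$ makes a move $(s,b,a,s')$ from a configuration in $I$. Extend the witness of tile $i$ by this move. If $b\ne\varepsilon$, also extend the witness of tile $i-1$ by $b$, and replace $\mu_{i-1}$ by $\mu_{i-1}h(b)$. The extensions are possible because the witnesses end in the current states. Hence $I$ is closed under moves.

Finally, take a labelled configuration $c\in I$, and let $d_i$ be the state of $\mathcal D$ after reading $c$ up to and including $C_i$. We show by induction that $h^{-1}(\mu_i)\subseteq V_{d_i}$. As $h$ recognizes $V_{d_i}$, it is enough to find one word of $V_{d_i}$ with image $\mu_i$. For $i=0$ the witness provides it. For $i>0$, the left word of the witness belongs to $V_{d_{i-1}}$, so some open prefix, of any length, produces it and leads $\mathcal D$ to $d_{i-1}$. By Lemma 1 we can attach the witness to that prefix, which gives the required word.

Attaching the witness of the last tile in the same way yields a reachable configuration of some pipeline that leads $\mathcal D$ to the same state as $c$. The system is safe, so $c$ is not an error. ∎

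### 3.2 Counters from Wild Connectors

For a state $z$ and a word $u$ of ports, let $\mathrm{in}_z(u)$ count the letters with target $z$. A *gap at $z$* is an occurrence of consecutive letters $ee'$ with ${}^\bullet e'=z\ne e^\bullet$. Let $\mathrm{gap}_z(u)$ count the gaps at $z$. Every walk $w$ satisfies
$$\mathrm{gap}_z(w_B)\le \mathrm{in}_z(w_A), \tag{2}$$
because the second letter of each gap is immediately preceded in $w$ by a left port entering $z$. The same holds with the sides exchanged.

**Definition 2.** A closed walk $\gamma$ is a *left pulse at $z$* if $\mathrm{in}_z(\gamma_A)=1$ and $\gamma_B$, read cyclically, has a gap at $z$. *Right pulses* are defined symmetrically.

A left pulse satisfies $\mathrm{in}_z(\gamma_A^x)=x$ and $\mathrm{gap}_z(\gamma_B^y)\ge y-1$.

**Lemma 3.** *A phase in which the left side signals contains a left pulse, and symmetrically for the right side. A phase in which both sides signal contains a closed walk that is both a left and a right pulse.*

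*Proof.* Suppose the phase contains a simple cycle with ports of both sides. A maximal sequence of consecutive left ports on the cycle has distinct endpoints, and the cycle is a left pulse at its final endpoint. Symmetrically it is a right pulse, and we are done.

Assume now that no such cycle exists. Every internal port lies on a simple cycle, which must consist of ports of its own side. So the internal left ports form disjoint strongly connected subgraphs, the *left blocks*, and likewise for the right ports. The shared states are those lying in a block of each side.

A left block $\Lambda$ and a right block have at most one common state. Otherwise, take a shortest walk of right ports between distinct states of $\Lambda$. It is simple and its interior avoids $\Lambda$. Closing it by a simple path in $\Lambda$ gives a simple cycle with ports of both sides.

Suppose the left side signals, so that some left block contains distinct shared states $q$ and $p$. Choose simple paths $\lambda_1$ from $q$ to $p$ and $\lambda_2$ from $p$ to $q$ in that block. Choose cycles of right ports $\rho_p$ at $p$ and $\rho_q$ at $q$. Then $\lambda_1\rho_p\lambda_2\rho_q$ is a left pulse at $p$.

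Suppose both sides signal. The graph whose vertices are the blocks and whose edges are the shared states is connected. It has a left vertex and a right vertex of degree at least two. All vertices on a shortest path between them have degree at least two. So there are a left block $\Lambda$ and a right block $\Pi$ meeting in a state $q$, with further shared states $p\in\Lambda$ and $r\in\Pi$. As shown above, $p\notin\Pi$ and $r\notin\Lambda$.

Take $\lambda_1,\lambda_2,\rho_p$ as before. Take simple paths $\pi_1$ from $q$ to $r$ and $\pi_2$ from $r$ to $q$ in $\Pi$, and a cycle $\kappa$ of left ports at $r$. Blocks of one side are disjoint, so $\kappa$ avoids $p$ and $\rho_p$ avoids $r$. Hence
$$\lambda_1\,\rho_p\,\lambda_2\,\pi_1\,\kappa\,\pi_2$$
is a left pulse at $p$ and a right pulse at $r$. ∎

A wild connector can therefore transmit either one number exactly, or two numbers whose errors go in opposite directions.

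**Lemma 4.** *If $C$ is wild, there are walks $\alpha,\beta,\gamma,\delta$, with $\gamma_A\neq\varepsilon$, such that $E(x,x')=\alpha\gamma^x\beta\delta^{x'}$ is a walk from $q_0$ for all $x,x'\ge0$. Moreover, one fixed alternative below holds whenever some walk has projections $E(x,x')_A$ and $E(y,y')_B$:*

1. *$y=x$;*
2. *$y\le x$ and $y'\ge x'$;*
3. *$y\ge x$ and $y'\le x'$.*

*Proof.* If both sides signal in one phase, let $\gamma$ be the closed walk of Lemma 3, let $\alpha$ lead from $q_0$ to its start, and put $\beta=\delta=\varepsilon$. Inequality (2) and its mirror image give $|x-y|\le c$, where $c=|\alpha|+|\beta|+1$.

Otherwise there are pulses $\gamma$ and $\delta$ of opposite sides in distinct phases, the second reachable from the first. Let $\alpha$ lead to the start of $\gamma$, and $\beta$ from there to the start of $\delta$. Suppose $\gamma$ is a left pulse at $z$. No port of $\delta$ enters $z$, so (2) gives $y\le x+c$. Symmetrically, $x'\le y'+c$. If $\gamma$ is the right pulse, we get $x\le y+c$ and $y'\le x'+c$.

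In every case, replacing $\gamma$ and $\delta$ by their $(c+1)$-th powers removes the additive constant. ∎

We use the following theorem of Conway [11]. Let $a_1,\dots,a_N$ be positive rationals such that $g(x)=a_ix$, for $x\equiv i\pmod N$, maps positive integers to positive integers. Given $g$ and $x_0$, it is undecidable whether $g^k(x_0)=1$ for some $k\ge0$.

**Proposition 2.** *If $C$ is wild, completion for pipelines is undecidable.*

*Proof.* A process *writes* $(x,x')$ by firing $E(x,x')_A$ on its right, and *reads* $(y,y')$ by firing $E(y,y')_B$ on its left. The leader writes $(x_0,x_0)$ and enters the final state. Every other process chooses one of two roles, performs it, and enters the final state.

- A *checker* reads $(1,1)$.
- A *relay* reads a pair $(y,y')$ of positive integers congruent modulo $N$, and writes $(g(y),g(y'))$.

A relay needs only finitely many states. It guesses $i\in\{1,\dots,N\}$ and fires the two projections of $\alpha$. It reads $i$ copies of $\gamma_B$ and writes $a_ii$ copies of $\gamma_A$. Then, any number of times, it reads $N$ copies and writes $a_iN$ copies. Both $a_ii$ and $a_iN$ are integers. Finally it does the same with $\beta$ and $\delta$, for the same $i$.

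If $g^k(x_0)=1$, then by Lemma 1 the pipeline with $k$ relays and one checker completes.

Conversely, suppose a pipeline completes. Its last process cannot write, so there is a checker. Consider the first one. Under alternative 1 of Lemma 4, the first coordinate is transmitted exactly, so $g^k(x_0)=1$, where $k$ is the number of preceding relays.

Under alternative 2, follow the difference between the second and the first coordinate. It starts at $0$. A relay multiplies it by a positive number. A link never decreases it, and increases it if either coordinate changes. It is $0$ at the checker, so every link was exact, and again $g^k(x_0)=1$. Alternative 3 is symmetric. ∎

**Theorem 1.** *For every connector $C$, the following are equivalent for pipelines over $C$:*

1. *$C$ is tame;*
2. *every positive instance of safety has an inductive invariant definable in WS1S;*
3. *safety is decidable;*
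4. *deadlock freedom is decidable.*

*Proof.* Proposition 1 gives (1)⇒(2). For (2)⇒(3), run two searches in parallel. One explores the pipelines of all sizes, looking for a reachable error. The other enumerates WS1S formulae, looking for an inductive invariant. Each candidate can be checked, because the move relation is definable in WS1S. By (2), one search succeeds. The implication (3)⇒(4) is immediate, and (4)⇒(1) follows from Proposition 2. ∎

*Remark.* Some tame connectors have no primitive recursive decision procedure. Take a register with values $0,1,2$, initially $2$, which the left side can change at will and the right side reads through self-loops. Encode $k$ counters by the sequence of values $(01)^{x_1+1}2\cdots(01)^{x_k+1}2$. An encoding can be read exactly when it is a subword of the one written, that is, when no counter has increased. Let each process apply one instruction of a counter machine and remember it. Let the errors be the configurations in which all processes have finished and the instructions form a path to a target location. This encodes control-state reachability for lossy counter machines, which is Ackermann-hard [21]. ■

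## 4 Classifying Rings

Lemma 1 fails on a ring, because the order constraints of the links can form a cycle. These constraints add computational power.

### 4.1 Signalling Connectors

It is undecidable whether a given finite set of Wang tiles can tile some rectangle with a white boundary and a given tile in the lower left corner. This follows from the standard encoding of halting computations [23]. We may require width at least two, since two copies of a solution can be placed side by side.

**Proposition 3.** *If some side signals in some phase of $C$, completion for rings is undecidable.*

*Proof.* After reflecting the ring if necessary, Lemma 3 gives a left pulse $\gamma$ at a state $z$. Let $\alpha$ lead from $q_0$ to the start of $\gamma$, and put $K=|\alpha|+2$. Each process begins by firing $\alpha_B$ on its left and then $\alpha_A$ on its right, except that the leader uses the opposite order.

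Afterwards, a *send* fires $\gamma_A^K$ on the right, and a *receive* fires $\gamma_B^K$ on the left. Two neighbours can perform a send and a receive together by following $\gamma^K$. Moreover:

> (†) A process finishes its $k$-th receive only after its left neighbour has begun its $k$-th send.

Otherwise the walk of the connector so far would have at least $Kk-1$ gaps at $z$ in its right projection, and at most $|\alpha|+K(k-1)=Kk-2$ left ports entering $z$, contradicting (2).

Number the tile colours $1,\dots,H-1$. For colours $\ell,r$, an *exchange with values $(\ell,r)$* is the sequence
$$\begin{aligned}
&\mathit{send}^{\,r}\ \mathit{receive}^{\,\ell}\ \mathit{send}^{\,H-r}\ \mathit{receive}^{\,H-\ell}&&\text{for the leader},\\
&\mathit{receive}^{\,\ell}\ \mathit{send}^{\,r}\ \mathit{receive}^{\,H-\ell}\ \mathit{send}^{\,H-r}&&\text{for the others.}
\end{aligned}$$
Every exchange contains $H$ sends and $H$ receives. Consider a run in which each process performs a whole number of exchanges. Applying (†) around the ring shows that these numbers are equal. Fix one exchange, in which $P_j$ uses $(\ell_j,r_j)$. We claim that $\ell_{j+1}\le r_j$ for all $j$, with indices modulo $n$.

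For $j\ne0$, let $m_j$ be the moment at which $P_j$ begins its first batch of sends. For all $j$, let $t_j$ be the moment at which it begins its second batch. Property (†), applied to the first receive of the exchange, gives
$$m_1<m_2<\dots<m_{n-1}<t_0.$$
So every process finishes its first batch of receives before $t_0$. Applied to the last receive, it gives $t_0<t_1<\dots<t_{n-1}$. If $\ell_{j+1}>r_j$, then $P_{j+1}$ finishes its first batch only after $t_j\ge t_0$, a contradiction. This proves the claim.

Now let each process guess, from bottom to top, a nonempty column of vertically matching tiles with white bottom and top. The leader starts with the given tile and uses only tiles with a white left side. For a tile with left colour $\ell$ and right colour $r$, the process performs exchanges with values $(\ell,r)$ and $(H-\ell,H-r)$. After its last tile it enters the final state.

If the ring completes, the columns have equal height. The claim, applied to both exchanges, shows that adjacent colours agree, so the columns tile a rectangle as required. Conversely, given a tiling of width $n$, execute $\alpha$ on $C_0,\dots,C_{n-1}$ in this order. In each exchange, pass the first batch around the ring from the leader back to the leader, and then the second. All processes complete. ∎

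### 4.2 Locks

A *lock* is a strongly connected connector with at most one shared state. Its initial state is arbitrary.

**Proposition 4.** *If $C$ is a lock, the reachable configurations of the rings over $C$ form an effectively regular set, for every process type.*

*Proof.* Let $f$ be the shared state, or any state if there is none. Every other state is incident with ports of just one side, and we say that the process on that side *holds* the connector. The *view* that a process has of an adjacent connector is its state if the process holds it, and $f$ otherwise. A view changes only through the moves of its owner. A move is enabled exactly when it is enabled in the views and fires no connector held by a neighbour.

*Runs in which one process is at rest.* A pair $(u,v)$ consists of the projections of a walk from $q$ to $q'$ if and only if:

- $u$ is a walk between the left views of $q$ and $q'$, and $v$ is a walk between their right views;
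- if one of $u,v$ avoids $f$, endpoints included, then the other is empty.

Necessity is clear, and so is sufficiency when one of the walks avoids $f$. If both visit $f$, cut each into two parts at such a visit. Execute the first parts, starting with the side that holds the connector in $q$, if any. Then execute the second parts, ending with the side that holds it in $q'$, if any.

These pairs therefore form a finite union of products of regular languages. If a process $Y$ does not move, the rest of the ring is a chain. By Lemma 1, one configuration then leads to another exactly when a product can be chosen for each link so that every process has a run between its two states, with port words in the chosen languages. For $Y$ this run must be empty. The condition is local and computable. So the relation "reachable while $Y$ is at rest" is effectively definable in WS1S, with the index of $Y$ as a parameter.

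*Bounding the activity of one process.* A *burst* is a sequence of consecutive moves of one process. We show that every reachable configuration is reached by a run in which some process $Y$ has at most $|S|+2$ bursts.

Call a process *empty* when it holds no connector. While no process is empty, each holds exactly one connector and can fire only that one. If this lasts throughout the run, the processes are independent, and one burst each suffices.

Otherwise let $Y$ be a process that is empty at the earliest moment at which any process is. Cut its moves into *pieces* at the moments when it is empty. Call a move of $Y$ *wide* if each of its two connectors is either fired by the move or held by $Y$ just before it. At that moment no neighbour holds either connector. Leave the moves of the other processes in place, and reschedule $Y$ as follows.

1. If $Y$ is not initially empty, its first piece involves only the connector it initially holds. Execute this piece at the very beginning.
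2. If there is a wide move, consider the last one. At its moment, execute all pieces not yet scheduled, up to and including the piece containing it. If $Y$ holds a connector at the end of that piece, then originally it held it from the last wide move onwards.
3. Each remaining piece starts with $Y$ empty and has no wide move. It is either a single move, or it takes one connector and keeps it until the piece ends. Execute it at the moment of its first move. If two such pieces start in the same state of $Y$, delete the first and all pieces between them. At most $|S|$ pieces remain.

Outside its bursts, $Y$ now holds only connectors that it held at the same moment of the original run. Hence all moves of the other processes remain enabled. Each burst of $Y$ fires only connectors that no neighbour holds at that moment. The final process states and views are unchanged, and so is the final configuration.

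The effect of a burst is a computable finite relation on three adjacent components. Reachability is thus expressed by choosing $Y$ and composing a bounded number of relations definable in WS1S. ∎

**Theorem 2.** *For every strongly connected connector $C$, the following are equivalent for rings with a leader over $C$:*

1. *$C$ is a lock;*
2. *the reachable configurations form an effectively regular set, for every process type;*
3. *safety is decidable;*
4. *deadlock freedom is decidable.*

*Proof.* Proposition 4 gives (1)⇒(2), and (2)⇒(3)⇒(4) are immediate. If $C$ is not a lock, take a shortest walk between distinct shared states. Its interior contains no shared state, so all its ports belong to one side. That side signals, and Proposition 3 refutes (4). ∎

## 5 Examples and Limits

Table 1 applies Theorems 1 and 2 and Proposition 3. A *one-way register* has at least two values. Its writer can change the value at will, and its reader has a self-loop at each value.

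| Connector | Pipelines | Rings |
|---|---|---|
| Owned fork | decidable | decidable |
| One-way register | decidable | undecidable |
| One-way register, direction chosen at first use | decidable | undecidable |
| One-way register, direction reversible once | undecidable | undecidable |
| One-place buffer | undecidable | undecidable |
| Plain fork | undecidable | undecidable |

*Table 1. Safety and deadlock freedom, for arbitrary processes.*

One might expect rings to be decidable whenever nobody signals. This is false.

**Proposition 5.** *There is a connector in which neither side signals in any phase, and for which safety of rings is undecidable.*

*Proof.* Take copies $0,\dots,L$ of the owned fork, called *levels*. Add a left and a right port from each state of level $j<L$ to the same state of level $j+1$. Initially the fork is at level $0$ and is held by its right neighbour. The phases are the levels, and each has one shared state.

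A process sends the $j$-th *message* of a link by raising the level from $2j-2$ to $2j-1$, and its neighbour receives it by raising the level to $2j$. Messages carry no data and do not change the holder. The protocol below uses at most an absolute constant number of messages per link, which fixes $L$.

We reduce from Conway's problem, with $x_0\ne1$. Each process guesses a role and remembers it. The errors are the configurations in which all processes have finished and the roles divide the ring into consecutive segments, the first of length $x_0$ and the last of length $1$. We also require that the roles correctly record the segment boundaries, the first and last segments, and the lengths modulo $N$ of the current and adjacent segments. This set is regular.

It remains to enforce that each length is the image under $g$ of the previous one. This amounts to two tests of the form $a|X|\le b|Y|$ for each pair of adjacent segments, with positive integers $a,b$ known from the roles. The tests are run one after another, in the order of the segments, and each is started by a message relayed from the end of the previous one. Each link takes part in boundedly many tests.

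Unless stated otherwise, a process may take and release forks at will, provided it keeps at least one. Number the members of $Y$ as $Y_1,\dots,Y_m$, moving away from $X$. Call the direction from $Y$ to $X$ *inner*, and the opposite direction *outer*. A *restricted* process may take its inner fork at most $b$ times before its restriction is lifted. The test starts when $Y_1$ becomes restricted and sends a message into $X$. Two activities then run concurrently.

- The members of $X$, in turn, each make $a$ *demands*. To make a demand, a process releases its fork, takes its outer fork, releases it, and takes its inner fork.
- For $k=1,\dots,m-1$, process $Y_k$ sends a message to $Y_{k+1}$, which becomes restricted and replies. The reply lifts the restriction of $Y_k$.

After the last demand, a message is relayed to $Y_m$. It lifts the last restriction and ends the test.

Suppose the test finishes. After either taking in a demand, every process holds a fork, so all hold exactly one, on the same side. Between the two takings, each $Y_k$ must therefore take its inner fork. The first such takings occur in the order $Y_1,\dots,Y_m$, because $Y_k$ must obtain its inner fork before releasing its outer one.

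Choose the least $k$ such that the restriction of $Y_k$ has not yet been lifted at its first taking. It exists, since $k=m$ qualifies. Then $Y_k$ is restricted at that moment: either $k=1$, or the restriction of $Y_{k-1}$ has already been lifted. Each demand thus consumes one of the $bm$ permitted takings, and $a|X|\le b|Y|$.

Conversely, suppose this inequality holds. When the demanding process is empty, all others can switch to either side, one after another around the ring. Each $Y_k$ then takes its inner fork once per demand. Passing the restriction on after every $b$ demands, and through the remaining members after the last demand, finishes the test. ∎

The convention that each port labels one transition also matters. By Theorem 1 and Proposition 2, tameness characterizes the connectors for which completion of pipelines is decidable. Without the convention, this problem has no effective classification.

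**Proposition 6.** *If ports may label several transitions, no algorithm decides, given a connector, whether completion of pipelines over it is decidable.*

*Proof.* For a regular language $Z\subseteq(A\cup B)^*$, it is undecidable whether the rational relation $R=\{(w_A,w_B)\mid w\in Z\}$ equals $A^*\times B^*$ [3, Ch. III]. Add new left ports $c,a$ and new right ports $d,b$. Take a connector whose walks from the initial state spell the prefixes of
$$Z\,cd\,\{a,b\}^*\ \cup\ (A\cup B)^*\,cd\,(ab)^*.$$
If $R=A^*\times B^*$, the pairs of projections of these walks form the set
$$(A^*\{\varepsilon,c\}\times B^*)\ \cup\ (A^*ca^*\times B^*db^*).$$
This is a finite union of products of regular languages. By Lemma 1, whose proof does not use the convention, completion reduces to a search in a finite graph.

Otherwise choose $(u,v)\notin R$. A walk with projections $uca^{2x}$ and $vdb^{2y}$ exists exactly when $x=y$. The proof of Proposition 2 then applies with $\alpha=uvcd$, $\gamma=abab$ and $\beta=\delta=\varepsilon$, so completion is undecidable. ∎

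## 6 Conclusions and Future Work

For pipelines with one passive connector per link, whose ports each label one transition, decidability of parametric safety depends on a simple property of the connector's graph. The same property determines whether WS1S invariants always exist. For rings with a leader and a strongly connected connector, the decidable cases are exactly the locks.

The ring problem remains unclassified for connectors that have several phases, none of them signalling. We have not treated connectors with spontaneous moves, or links made of several separately accessed connectors. Our procedure for tame pipelines works by enumeration, so its exact complexity for each connector is open. It also remains to determine for which tame connectors the trap and window invariants of [7] already suffice.
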